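# A Volume Argument for Learning Wait Time Signals from Sampled Customers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compton and Wang [4] consider a restaurant that has a known prior on a finite set $T$ of wait times and learns a signalling scheme from randomly sampled customers. Their main result is that, for linear utilities, a linear program finds an $\varepsilon$-optimal scheme with high probability from $O(|T|\log|P|/\varepsilon^3)$ samples, where $P$ is the set of floating-point values in use. We give a short, self-contained proof from two lemmas: one merges signals, and the other compares the volumes of two cubes. The proof covers all pointwise ordered utilities. It shows that $16\varepsilon^{-2}\log(2/\delta)$ independent samples suffice for failure probability $\delta$.

## 1. Introduction

A restaurant that posts its wait times online must decide how much to reveal. The best policy depends on how patient its customers are, and the restaurant can survey only some of them. How many does it need to ask?

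Compton and Wang answer this at the end of Section 6 of [4]. Their answer is unnumbered, and we take it as their main theorem. They fit a linear program with about $2/\varepsilon$ signals to

$$m\ \ge\ \frac{32\,|T|\log|P|}{\varepsilon^3} \tag{1.1}$$

sampled customers. With high probability, the expected fraction of all customers attracted by the resulting scheme is within $\varepsilon$ of the optimum. Their argument treats the variables as floating-point numbers, counts the possible schemes, and applies Massart's finite class lemma and the Rademacher generalization bound.

We prove the theorem for the same program without any of these steps, and without quoting a concentration inequality in their place. The resulting bound, Theorem 6.1, implies theirs with the constant in (1.1). Sections 4–6 contain the whole proof.

### 1.1. An Illustrative Example

Suppose the wait is 10 or 30 minutes with equal probability. A fraction $\theta$ of the customers will tolerate an expected wait of 20 minutes, and the rest only 10. Saying nothing attracts a fraction $\theta$, while revealing the wait attracts $1/2$ on average.

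There are infinitely many other schemes, but every signal of every scheme attracts a fraction $0$, $\theta$ or $1$. One good estimate of $\theta$ therefore evaluates all the schemes at once, and there is no reason to count them. In general, we line the customers up from most to least patient. Every signal attracts an initial segment of the line, so all we need is a sample that is evenly spread along it.

## 2. Related Work

Bayesian persuasion, and the observation that signals prompting the same action can be merged, are due to Kamenica and Gentzkow [6]. The restaurant model, the linear program and the idea of rounding attendance down come from [4]. Our Lemma 4.1 combines merging and rounding in one step. Learning to persuade receivers of unknown type is also studied in [3], and learning signals jointly with prices in [1].

That a sample is evenly spread is the content of the Dvoretzky–Kiefer–Wolfowitz inequality [5], whose sharp constant is due to Massart [8]. Bounds of this kind are applied to data-dependent signals in [1]. Quoting one here would leave the probabilistic difficulty inside a citation, so we prove the version we need as Lemma 5.1. That inequality is not new, and its exponent is half the sharp one.

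The closest argument we know is Reeve's short proof of the sharp inequality [9]. For the empirical distribution function $F_m$ of a uniform sample, he shows that

$$(1+\lambda)^{-m}(1+\lambda/x)^{mF_m(x)}$$

is a reverse martingale. He then applies Doob's maximal inequality and chooses $\lambda$ by a minimax lemma. The volume ratio in our proof is Reeve's expression, and splitting an event according to a boundary crossing is classical (compare [2]). We simplify the argument in two ways. Reading the expression as a ratio of volumes removes the martingale and the maximal inequality. Taking $\lambda$ to be twice the permitted deviation removes the minimax lemma.

Le Boudec [7] has also simplified Reeve's proof of the sharp inequality. We have not compared the details of that proof with ours, and claim no priority over it. The sharp constant is not needed for the present theorem.

## 3. Our Model

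The wait time has a commonly known prior $g$ on a finite set $T$. There are $N$ customers, whose utilities from visiting satisfy

$$u_1(t)\ge u_2(t)\ge\dots\ge u_N(t)\qquad\text{for all }t\in T.$$

The non-crossing condition of [4] gives such an ordering. So does the linear case, $u_c(t)=x_c-t$, in which customer $c$ visits when the expected wait is at most a cutoff $x_c$.

A *scheme* is an array $p(s,t)\ge0$ with $\sum_s p(s,t)=g(t)$. Here $p(s,t)$ is the probability that the wait is $t$ and the public signal is $s$. We write sums over $s$ throughout; general signal spaces only turn these into integrals. A customer with utility $u$ *accepts* $s$, and visits, when

$$\sum_t p(s,t)\,u(t)\ge0. \tag{3.1}$$

Let $h_s=\sum_t p(s,t)$, and let $a_s$ be the fraction of customers who accept $s$. The restaurant's payoff is

$$V(p)=\sum_s h_s a_s,$$

and $\mathrm{OPT}$ is its supremum over all schemes.

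We let customer $c$ occupy the interval $\left(\frac{c-1}{N},\frac cN\right]$ of *positions* in $(0,1]$. Since the utilities are ordered,

$$\text{the customer at position } z \text{ accepts } s\iff z\le a_s. \tag{3.2}$$

The restaurant observes the utilities of $m$ customers drawn independently and uniformly. We may generate this sample by drawing $m$ independent uniform positions, which the restaurant does not see. All logarithms are natural.

## 4. Relating Signals to Benchmark Customers

Fix $k$ *benchmark* customers, with repetition allowed, and let $w_1,\dots,w_k$ be their utilities. Over schemes $p$ with signals $0,1,\dots,k$, consider the linear program

$$\text{maximize}\quad W(p)=\sum_{i=0}^k\frac ik\,h_i\qquad\text{subject to}\quad\sum_t p(i,t)\,w_i(t)\ge0\quad(1\le i\le k). \tag{4.1}$$

Signal $i$ earns credit $i/k$ and must be accepted by benchmark $i$. The feasible set is compact and contains the scheme that always sends $0$, so an optimum exists.

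**Lemma 4.1.** *Suppose the benchmarks are at positions $z_1,\dots,z_k$ with $|z_i-i/k|\le\eta$ for all $i$. Then every optimal solution $\hat p$ of (4.1) satisfies*

$$V(\hat p)\ge\mathrm{OPT}-\frac1k-2\eta.$$

*Proof.* By (3.2), each signal $i\ge1$ of $\hat p$ attracts a fraction at least $z_i\ge i/k-\eta$. Hence $W(\hat p)\le V(\hat p)+\eta$.

Now take any scheme $q$. Label each of its signals $s$ with the largest $i$ such that $z_i\le a_s$, or with $0$ if there is none. Merge signals with equal labels by adding their rows. The resulting scheme $p$ is feasible, because (3.1) is preserved under addition.

A signal $s$ with label $i$ has $a_s\le(i+1)/k+\eta$. For $i<k$ this follows from $a_s<z_{i+1}$, and for $i=k$ from $a_s\le1$. Averaging over signals gives

$$V(q)\ \le\ W(p)+\frac1k+\eta\ \le\ W(\hat p)+\frac1k+\eta\ \le\ V(\hat p)+\frac1k+2\eta. \qquad\square$$

It remains to find nearly evenly spaced benchmarks in the sample.

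## 5. Structure of a Random Sample

We show that uneven samples are rare by stretching the set of them. Its volume grows by a large factor, yet it still fits inside a cube of slightly larger side.

**Lemma 5.1.** *Let $Z_1\le\dots\le Z_m$ be the sorted values of $m$ independent uniform points of $[0,1]$, and let $0<\eta\le\frac12$. With probability at least $1-2e^{-m\eta^2}$,*

$$\frac jm-\eta\ \le\ Z_j\ \le\ \frac{j-1}m+\eta\qquad\text{for all }j=1,\dots,m.$$

*Proof.* The reflection $z\mapsto1-z$ exchanges the lower bounds with the upper bounds. It therefore suffices to show that some lower bound fails with probability at most $e^{-m\eta^2}$.

Put $b_j=j/m-\eta$. Say that a point of $\mathbb R^m$ has *type $j$* if $j$ is the largest index in $\{1,\dots,m\}$ for which at least $j$ coordinates lie strictly below $b_j$. Let $B_j$ be the set of points of type $j$ in $[0,1]^m$. Some lower bound fails exactly when the unsorted sample has a type, so the failure probability is $\sum_j\operatorname{vol}(B_j)$.

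A point of type $j$ has exactly $j$ coordinates below $b_j$, since otherwise the index $j+1$ would also qualify. Moving these coordinates anywhere below $b_j$ preserves the type, since it does not change the number of coordinates below $b_\ell$ for any $\ell\ge j$.

If $B_j$ is nonempty, then $b_j>0$. In every coordinate, stretch $[0,b_j)$ affinely onto $[-2\eta,b_j)$ and leave $[b_j,1]$ fixed. This map is injective and stretches exactly $j$ coordinates of each point of $B_j$. With $y=m\eta/j\in(0,1)$, it therefore multiplies the volume of $B_j$ by

$$\left(\frac{b_j+2\eta}{b_j}\right)^{j}=\left(\frac{1+y}{1-y}\right)^{j}\ \ge\ e^{2jy}=e^{2m\eta},$$

where we used $\log\frac{1+y}{1-y}=2\left(y+\frac{y^3}3+\cdots\right)\ge2y$.

The stretched sets lie in $[-2\eta,1]^m$. They are disjoint, because their points have different types. Hence

$$\sum_j\operatorname{vol}(B_j)\ \le\ (1+2\eta)^m\,e^{-2m\eta}\ \le\ e^{-m\eta^2}.$$

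The last step holds because $2\eta-\log(1+2\eta)=\int_0^{2\eta}\frac{x}{1+x}\,dx\ge\int_0^{2\eta}\frac x2\,dx=\eta^2$. $\square$

## 6. Optimizing for $N$ Customers from $m$ Samples

The restaurant sorts the sampled utilities as $v_1\ge\dots\ge v_m$ and solves (4.1) with the benchmarks

$$w_i=v_{\lceil im/k\rceil}\qquad(1\le i\le k). \tag{6.1}$$

Thus signal $i$ must attract at least a fraction $i/k$ of the sample. For linear utilities and $k$ dividing $m$, this is the modified program of [4], with the signals that earn no credit merged into signal $0$. (We read their constraint (6.6) as saying that the conditional mean wait is *at most* the cutoff, as their definition of the cutoffs requires.)

**Theorem 6.1.** *In the model of Section 3, let $\varepsilon,\delta\in(0,1)$, and let $k$ and $m$ be integers with*

$$k\ge\frac2\varepsilon,\qquad m\ge\frac{16\log(2/\delta)}{\varepsilon^2}.$$

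*With probability at least $1-\delta$ over the sample, every optimal solution $\hat p$ of (4.1) with the benchmarks (6.1) satisfies $V(\hat p)\ge\mathrm{OPT}-\varepsilon$.*

*Proof.* Take $\eta=\varepsilon/4$. The sampled positions satisfy the bounds of Lemma 5.1 with probability at least $1-\delta$. Benchmark $i$ has the utility of the customer at position $Z_j$, where $j=\lceil im/k\rceil$. Since $(j-1)/m<i/k\le j/m$, those bounds give $|Z_j-i/k|\le\eta$. By Lemma 4.1, the loss is at most $1/k+2\eta\le\varepsilon$. $\square$

At the sample size (1.1), the failure probability is at most $2e^{-m\varepsilon^2/16}\le2|P|^{-2|T|/\varepsilon}$. This proves the main theorem of [4], with an explicit meaning for "high probability".

## 7. Obtaining the Remaining Statements

The other results of [4] follow quickly. None of them was used above.

**Known customers.** Taking $z_i=i/k$ and $\eta=0$ in Lemma 4.1 shows that $k+1$ signals lose at most $1/k$, which is [4, Lemma 6.2]. If also $k=N$, a signal with label $i$ has $a_s=i/N$ exactly. The same proof then gives $V(q)=W(p)\le W(\hat p)\le V(\hat p)$. So the program is exactly optimal and $N+1$ signals suffice, which are [4, Lemmas 6.1 and 4.1].

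**Generalization error.** Suppose the bounds of Lemma 5.1 hold. If exactly $j$ sampled customers accept a signal $s$, then $Z_j\le a_s\le Z_{j+1}$, where $Z_0=0$ and $Z_{m+1}=1$. Hence $|a_s-j/m|\le\eta$. Averaging over signals shows that the sample payoff and the true payoff of every scheme differ by at most $\eta$. This applies in particular to the floating-point classes of [4].

**One customer.** Let $N=k=1$, let the utility $u$ be nonincreasing, and let $p$ solve (4.1). Define $p'$ by sending signal $1$ on the shortest waits of total probability $h_1$, randomizing at a boundary time $\tau$ if necessary. Then

$$\sum_t\bigl(p'(1,t)-p(1,t)\bigr)u(t)=\sum_t\bigl(p'(1,t)-p(1,t)\bigr)\bigl(u(t)-u(\tau)\bigr)\ge0,$$

since both factors on the right are nonnegative for $t<\tau$ and nonpositive for $t>\tau$. The threshold scheme $p'$ is thus feasible with the same objective value, so it is optimal. This is [4, Lemma 5.1].

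## 8. Conclusion and Applications

When the prior is known and the utilities are ordered, a restaurant needs only a few benchmark customers spaced evenly by patience, and a random sample supplies them. The size of the survey does not depend on the number of customers or the number of wait times. Nor must the program be solved to optimality: by the proof of Lemma 4.1, a feasible solution within $\gamma$ of the optimal objective adds at most $\gamma$ to the loss bound.
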